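# Sharp Trade-Offs between Control Effort and Sliding Accuracy in Sampled-Data Output Feedback of Minimum-Phase Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much control effort a given quasi-sliding accuracy requires. The plant is linear, multivariable and minimum phase, with uniform relative degree $r$. A Lipschitz matched disturbance takes values in a convex body $K$, and the control is confined to $(1+\mu)K$. The outputs are sampled with period $T$ and noise $\varepsilon$, and $h\asymp T+\varepsilon^{1/(r+1)}$ is small. If $K$ is a polytope or has a $C^2$ boundary, and $\mu$ lies between a constant multiple of $h^2$ and $1$, the best worst-case ultimate error over all causal controllers has order
$$h^{r+1}(1+h/\mu)^{r-1}.$$
The initial state may range over a fixed bounded set, except that plants with exponentially growing modes start from rest. Smaller margins are resolved for stable plants and for integrator chains. For chains, the law persists when $K$ is a polytope. When $K$ has a $C^2$ boundary and dimension at least two, the error instead jumps by a factor of order $h^{-r}$ as $\mu$ falls through the order $h^2$. A discrete-time version of this transition is solved exactly for the Euclidean ball.

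## 1 INTRODUCTION

In continuous time, sliding mode control removes a matched disturbance as soon as the actuator is stronger than the disturbance, however small the excess. A digital controller can only confine the sliding variable to a boundary layer. It learns of each change in the disturbance late, and repairing the resulting error takes additional effort. The question is how much.

For relative degree one, delayed disturbance estimation gives an $O(T^2)$ layer under state feedback (Su et al., 2000), and an integral sliding surface avoids the dead-beat transient (Abidi et al., 2007). The output feedback laws of Nguyen et al. (2010, 2016) give layers $O(T^2)$ and $O(T^3)$, with transient inputs of order $1/T$. Nguyen et al. (2019), the starting point of this work, reduce the input to $O(1)$, but their layers widen to $O(T)$ and $O(T^2)$. They study noise by simulation and leave higher relative degree open.

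Homogeneous controllers provide accuracy orders under sampling and noise for any relative degree, given sufficient gain (Levant, 2005; Levant and Livne, 2015). The closest optimality results concern integrators with exact measurements. Seeber and Andritsch (2025) attain the optimal layer $LT^2$ for a scalar integrator with disturbance slope $L$, using an actuator bound that exceeds the disturbance bound by more than $LT$. Zapf et al. (2026) prove that $T^3$ is the optimal order for a double integrator with unrestricted input. These results do not say how the optimum depends on the available effort.

Here the disturbance lies in a convex body $K\subset\mathbb R^m$ and the input lies in $(1+\mu)K$ at all times. Under the assumptions and initial conditions of Section 2, the following are obtained, each with matching upper and lower bounds.

i) For polytopes and $C^2$ bodies, Lipschitz disturbances and $\mu\ge c^*h^2$, the optimal layer has order $h^{r+1}(1+h/\mu)^{r-1}$. Full accuracy therefore costs a margin of order $h$ when $r\ge2$, and at most of order $h^2$ when $r=1$.

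ii) For the same bodies and smaller margins, the layer of a stable plant has order $h^2$. For integrator chains, the law in i) continues to hold for polytopes. For curved bodies and $\mu\le c_*h^2$ it is replaced by $\mu^{1-r}(T^r+\varepsilon/\sqrt\mu)$.

iii) For $r=1$, exact samples and $q\ge2$ bounded disturbance derivatives, the optimal sampled layer $T^{q+1}$ is reached with a margin $O(T^2)$. Together with i), this shows that bounded effort need not cost an order of accuracy. For an integrator with a $C^2$ body and $m\ge2$, the critical margin has order $T^{2q}$, and below it the layer has order $T$.

iv) For a discrete-time integrator with a Euclidean input bound, the optimal layer and an optimal controller are found in closed form across the transition.

Several ingredients come from earlier work. Lemma 3.1(a) is an argument of Blackwell's (1956) type, and Lemma 3.1(b) is a relative of the boundedness theorem for error diffusion on polytopes (Adler et al., 2005). The projection is implicit, as in Acary and Brogliato (2010). Low gain against integral-bounded disturbances appears in Wang et al. (2012), and the estimator is of set-membership type (Schweppe, 1968). The use of hidden lateral motion in Lemma 3.6 is familiar from pursuit with imprecise observations (Klein and Suri, 2013; Problem 3 of the 2017 International Mathematical Olympiad).

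Throughout, $|\cdot|$ is the Euclidean norm and $\Pi_S$ is the Euclidean projection onto a closed convex set $S$. Both $a=O(b)$ and $a\lesssim b$ mean $|a|\le cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants depend only on the plant and on the data $K,L,q,X$ defined below. They never depend on $T$, $\varepsilon$ or $\mu$.

Section 2 states the problem. Section 3 develops the controller and the lower bounds and combines them. Section 4 treats the ball and a cone, and Section 5 concludes.

## 2 PROBLEM FORMULATION

The plant and the sliding variable are
$$\dot x=Ax+B(u-f),\qquad y=Cx,\qquad s=Hy, \tag{1}$$
with $u,f,s\in\mathbb R^m$.

**Assumption 1.** $CA^iB=0$ for $0\le i\le r-2$, the matrix $HCA^{r-1}B$ is invertible, and the invariant zeros of $(A,B,HC)$ have negative real parts.

**Assumption 2.** $K$ is compact and convex and contains a ball of radius $\kappa_0>0$ about the origin. The disturbance satisfies $f(t)\in K$, the derivative $f^{(q-1)}$ is Lipschitz, and $|f^{(j)}|\le L$ almost everywhere for $1\le j\le q$, where $L>0$.

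For $r=1$, Assumption 1 is the plant assumption of Nguyen et al. (2019), and their two disturbance classes correspond to $q=1$ and $q=2$.

A *controller* is any deterministic rule that computes
$$u[k]\in(1+\mu)K,\qquad 0<\mu\le1,$$
from the samples $y(jT)+\eta[j]$, $j\le k$, where $|\eta[j]|\le\varepsilon$. The value $u[k]$ is held on $[kT,(k+1)T)$. The number $\mu$ is the *margin*.

Two classes of initial data are allowed, and the results of Section 3 hold for either.

* **Start from rest:** $x(t)=0$ and $f(t)=0$ for $t\le0$. The spectrum of $A$ is unrestricted.
* **Arbitrary start:** $|x(0)|\le X$, and $f$ is any disturbance satisfying Assumption 2. Here $A$ must have no eigenvalue with positive real part.

Some restriction of this kind is necessary, since a bounded input cannot recover an exponentially growing mode from a large initial state. The optimal layers are
$$E=\inf\sup\limsup_{t\to\infty}|s(t)|,\qquad E_d=\inf\sup\limsup_{k\to\infty}|s(kT)|\le E .$$
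The infimum is over controllers. The supremum is over initial data, disturbances and noises.

We treat $q=1$ with arbitrary $r$ and $\varepsilon$. **Whenever $q\ge2$, it is understood that $r=1$ and $\varepsilon=0$.** Let $h$ be the least positive multiple of $T$ with $h^{r+1}\ge\varepsilon$. Then
$$h\asymp T+\varepsilon^{1/(r+1)},\qquad\text{and}\qquad h=T\ \text{ or }\ \varepsilon>(h/2)^{r+1}. \tag{2}$$
All order statements are for $h$ below a sufficiently small constant.

The plant $s^{(r)}=u-f$, $y=s$, is called the *integrator chain*. The body $K$ is *regular* if it is a polytope or has a $C^2$ boundary. It is *curved* if its support function $\sigma_K(n)=\max_{p\in K}\langle n,p\rangle$ is $C^2$ near some nonzero point and has a nonzero Hessian at that point.

**Remark 2.1.** For $m\ge2$, every body with a $C^2$ boundary is curved. At a point farthest from the origin the principal curvatures are positive, so the normal map has a local $C^1$ inverse, which is $\nabla\sigma_K$ on the unit sphere. Every semialgebraic body other than a polytope is also curved. Its support function is $C^2$ on finitely many connected open sets with dense union. If the Hessian vanished on all of them, $K$ would be the convex hull of finitely many gradients.

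Rescale $H$ so that $HCA^{r-1}B=I_m$. Under Assumption 1 there are linear coordinates $(s,\dots,s^{(r-1)},\xi)$ in which
$$s^{(r)}=u-f+\psi,\qquad \psi=\sum_{i<r}R_is^{(i)}+R_\xi\xi,\qquad \dot\xi=A_c\xi+B_cs, \tag{3}$$
with $A_c$ Hurwitz. This is the Byrnes–Isidori form; see Ilchmann et al. (2007).

An *explanation* at a sampling instant $t$ is an allowed initial state and disturbance which, under the applied input, reproduce all samples up to $t$ within $\varepsilon$. The true data are an explanation, and finding one is a convex feasibility problem. A tilde denotes the difference between the true trajectory and that of an explanation, when both receive the same input also after $t$.

**Lemma 2.1.** Take $t_0=0$ for a start from rest, and otherwise let $t_0$ be a sufficiently late sampling instant. For every explanation at a sampling instant $t\ge t_0$, the following hold on $[t,t+2h]$, whatever the input:
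$$\tilde s^{(i)}=O(h^{r+q-i})\quad(0\le i\le r),\qquad \tilde x=O(h^{q+1}),\qquad \tilde f=O(h^q).$$

*Proof.* Let $M$ be the maximum of $|\tilde x|$ on $[0,t+2h]$. Since $\dot{\tilde x}=A\tilde x-B\tilde f$, we have $\tilde s^{(r+q)}=O(1+M)$ there. At the instants $t-jh$, $j\ge0$, we have $\tilde s=O(\varepsilon)=O(h^{r+q})$. Negative instants are included only for a start from rest.

Each point of $[0,t+2h]$ lies within $O(h)$ of $r+q$ consecutive such instants. The Taylor polynomial of $\tilde s$ of degree $r+q-1$ at that point is $O((1+M)h^{r+q})$ at these instants. Lagrange interpolation gives
$$\tilde s^{(i)}=O((1+M)h^{r+q-i}),\qquad i\le r.$$
By (3), for some $\lambda>0$,
$$|\tilde x(t')|\lesssim|\tilde x(0)|e^{-\lambda t'}+(1+M)h^{q+1},\qquad 0\le t'\le t+2h.$$
For small $h$ this implies $M=O(1)$. The first term is at most $h^{q+1}$ for $t'\ge t_0$, by the choice of $t_0$. Finally, $\tilde f=\tilde\psi-\tilde s^{(r)}$. ∎

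**Lemma 2.2.** In proving upper bounds with inputs in $(1+3\mu/4)K$, one may assume that
$$s^{(i)}(t_0)=O(h^{r+q-i})\quad(i<r),\qquad x(t_0)=O(h^{q+1}). \tag{4}$$

*Proof.* Only the arbitrary start needs an argument. Apply $u=0$ until $t_0$, and let $\hat x$ be the state of an explanation at $t_0$. Minimum phase implies that $(A,B)$ is stabilizable, and so is its sampled version for small $T$.

A stabilizable discrete-time system with spectrum in the closed unit disc can be steered asymptotically to zero from any state, with inputs in any given neighbourhood of zero (Sontag, 1984; Yang et al., 1997). Choose such a held input $u^*\in(\mu/4)K$, with undisturbed trajectory $x^*\to0$ starting from $x^*(t_0)=\hat x$.

Then $x-x^*$ obeys (1) with input $u-u^*$, and it satisfies (4) by Lemma 2.1. As $x^*$ is known, subtracting it does not change the estimation errors. ∎

The objective is to find the order of $E$, uniformly in $T$, $\varepsilon$ and $\mu$.

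## 3 MAIN RESULTS

### 3.1 Development of the Control Law

The input is split as $u=v+w$. The fast part $v$ keeps the integral of the uncompensated disturbance small. The slow part $w$ stabilizes the remaining integrators. Put
$$U=(1+\mu/2)K,\qquad \gamma=\kappa_0\mu/4 .$$
We will have $v\in U$ and $|w|\le\gamma$, so that $u\in(1+3\mu/4)K$.

Let $t_k=t_0+kh$ and hold $v=v_k$ on $[t_k,t_{k+1})$. Let $\varphi_k$ be the mean of $f-\psi$ on this interval, and define
$$b(t)=\int_{t_0}^tw,\qquad a=s^{(r-1)}-b,\qquad D_k=-a(t_k)/h .$$
By (3), the fast loop takes the form
$$D_{k+1}=D_k+\varphi_k-v_k,\qquad v_k=\Pi_U(z_k+l_k), \tag{5}$$
where $z_k$ is a forecast of $D_k+\varphi_k$ and $l_k$ is a correction.

The correction is used only for $C^2$ bodies, where it anticipates the rotation of the boundary normal. Extend the outer unit normal of $\partial U$ to a Lipschitz map $N:\mathbb R^m\to\mathbb R^m$. By scaling, its Lipschitz constant $M_K$ can be taken independent of $\mu$. Given forecasts $g_k$ of $\varphi_k$ that are available one step early, set
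$$d_k=N(g_{k+1})-N(g_k),\qquad l_k=\delta\,d_k/|d_k|, \tag{6}$$
with $l_k=0$ if $d_k=0$. Here $\delta>0$ bounds the forecast errors.

**Lemma 3.1.** In (5), suppose that $\varphi_k\in(1+\mu/4)K$, $|D_0|\le\delta$ and $|D_k+\varphi_k-z_k|\le\delta$.

(a) If $l_k=0$, then $|D_k|\le\delta+\delta^2/(2\gamma)$.

(b) If $l_k=0$ and $K$ is a polytope, then $D_k=O(\delta)$.

(c) If $\partial K$ is $C^2$, $l_k$ is given by (6), $|g_k-\varphi_k|\le\delta$ and $\gamma\ge60M_K\delta^2$, then $|D_k|\le6\delta$.

Each bound on $D_k$ uses the hypotheses only for the steps before $k$.

*Proof.* Put $n_k=z_k+l_k-v_k$ and $e_k=D_k+\varphi_k-z_k$. The vector $n_k$ is an outer normal to $U$ at $v_k$, possibly zero. Since $U$ contains the ball of radius $\gamma$ about $\varphi_k$,
$$D_{k+1}=n_k+e_k-l_k,\qquad \langle n_k,\varphi_k-v_k\rangle\le-\gamma|n_k|. \tag{7}$$

(a) By (7),
$$|D_{k+1}|^2-|D_k|^2=2\langle n_k+e_k,\varphi_k-v_k\rangle-|\varphi_k-v_k|^2\le\delta^2-2\gamma|n_k|.$$
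If $|D_{k+1}|$ exceeded the stated bound, then $|n_k|>\delta^2/(2\gamma)$, and hence $|D_{k+1}|<|D_k|$. The bound follows by induction.

(b) Let $\Omega$ be the set of normalized differences of distinct vertices of $K$. Let $\mathcal L$ be the finite family of intersections of hyperplanes $\omega^\perp$, $\omega\in\Omega$, including $\mathbb R^m$. Let $\kappa$ be the least nonzero value of $|\Pi_\Lambda\omega|$ over $\Lambda\in\mathcal L$ and $\omega\in\Omega$. Define nonnegative numbers $\beta_j$ and a function $V$ by
$$\beta_m=0,\qquad \beta_{j-1}^2=\beta_j^2+\frac{(\beta_j+2)^2}{\kappa^2},\qquad V(D)=\max_{\Lambda\in\mathcal L}\big(|\Pi_\Lambda D|^2+\beta_{\dim\Lambda}^2\delta^2\big).$$
Since $|D|^2\le V(D)\le|D|^2+\beta_0^2\delta^2$, it suffices to show that $V(D_{k+1})\le V(D_k)$.

Let $\Lambda$, of dimension $j$, attain the maximum at $D_{k+1}$, and put $p=\Pi_\Lambda D_{k+1}$. Comparison with $\mathbb R^m$ gives $|D_{k+1}-p|\le\beta_j\delta$, so
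$$|n_k-p|\le(\beta_j+1)\delta .$$
Take $\omega\in\Omega$. If $\Pi_\Lambda\omega=0$, then $\langle p,\omega\rangle=0$. Otherwise, comparison with $\Lambda\cap\omega^\perp$ gives
$$\frac{\langle p,\omega\rangle^2}{|\Pi_\Lambda\omega|^2}\ge(\beta_{j-1}^2-\beta_j^2)\delta^2,\qquad\text{so}\qquad|\langle p,\omega\rangle|\ge(\beta_j+2)\delta .$$
In both cases, $\langle n_k,\omega\rangle\ge0$ implies $\langle p,\omega\rangle\ge0$.

Hence every vertex of $U$ that maximizes $\langle n_k,\cdot\rangle$ also maximizes $\langle p,\cdot\rangle$. The point $v_k$ is a convex combination of such vertices, so $\langle p,\varphi_k-v_k\rangle\le0$. Therefore
$$|\Pi_\Lambda D_k|^2=|p-\Pi_\Lambda(\varphi_k-v_k)|^2\ge|p|^2,$$
which gives $V(D_k)\ge V(D_{k+1})$.

(c) If $n_k=0$, then $|D_{k+1}|\le2\delta$ by (7). Otherwise $n_k=|n_k|\nu_k$ with $\nu_k=N(v_k)$, and we prove by induction that
$$\langle\nu_k,D_{k+1}\rangle\le2\delta. \tag{8}$$
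By (7), this gives $|n_k|\le4\delta$ and $|D_{k+1}|\le6\delta$. Also by (7),
$$\langle\nu_k,D_{k+1}\rangle\le\langle\nu_k,D_k\rangle-\gamma. \tag{9}$$
This proves (8) when $k=0$ or $n_{k-1}=0$.

In the remaining case, (9) and $|D_k|\le6\delta$ first give $|D_{k+1}|\le10\delta$. Then (5) gives $|v_k-g_k|\le17\delta$ and $|v_{k-1}-g_{k-1}|\le13\delta$. Consequently
$$|\nu_k-\nu_{k-1}-d_{k-1}|\le30M_K\delta .$$
Now $\langle\nu_k-\nu_{k-1},n_{k-1}\rangle\le0$, and (6) gives $\langle d_{k-1},e_{k-1}-l_{k-1}\rangle\le0$. Since $D_k=n_{k-1}+e_{k-1}-l_{k-1}$, we obtain
$$\langle\nu_k-\nu_{k-1},D_k\rangle\le60M_K\delta^2\le\gamma .$$
Combining this with (9) and with (8) at step $k-1$ proves (8) at step $k$. ∎

The slow part is a dead-beat law with a longer period $\tau$.

**Lemma 3.2.** Let $\tau$ be a multiple of $T$. Suppose that, for $i\le r-2$, the value $s^{(i)}(t_0)$ and the errors in the estimates of $s^{(i)}(t_0+j\tau)$ have norm at most $W\tau^{r-1-i}$. There is a linear feedback $w$, held over intervals of length $\tau$, such that
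$$w=O(W/\tau),\qquad s^{(i)}=O(W\tau^{r-1-i})\quad(i<r)$$
for as long as $|a|\le W$.

*Proof.* For $r=1$ take $w=0$, so that $s=a$. For $r\ge2$, put
$$Z=(s/\tau^{r-1},\dots,s^{(r-2)}/\tau,\ b).$$
In the time $(t-t_0)/\tau$, this is a chain of $r$ integrators with input $\tau w$ and an additive perturbation $a$. Hence
$$Z_{j+1}=A_0Z_j+B_0\tau w_j+O(W)$$
for a fixed controllable pair $(A_0,B_0)$. Choose $G_0$ with $A_0-B_0G_0$ nilpotent, and set $\tau w_j=-G_0\hat Z_j$. The estimate $\hat Z_j$ has error $O(W)$, because $b$ is known. Nilpotency gives $Z_j=O(W)$ and $\tau w_j=O(W)$. Integration gives the same bound on $Z$ between the updates. ∎

To complete the law, choose an explanation at each $t_k$. Use it for the estimates in Lemma 3.2, and let $z_k$ be its value of $D_k+\varphi_k=D_{k+1}+v_k$. The error of $z_k$ is $O(h^q)$ by Lemma 2.1. Through $\psi$, this forecast depends affinely on $v_k$, with linear part $O(h)$. The equation for $v_k$ in (5) is thus a contraction and has a unique solution.

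Let $g_{k+1}$ be the mean of the explanation's disturbance on $[t_{k+1},t_{k+2}]$. The value $g_0$ is taken from the explanation at $t_0$ in the same way.

**Lemma 3.3.** Assume (4). For a sufficiently large constant $c^*$, the law can be tuned so that $|w|\le\gamma$ and
$$D_k=O(h^q),\qquad s(t)=O\big(h^{r+1}(1+h/\mu)^{r-1}\big)\quad(t\ge t_0)$$
in each of the following cases:

(A) $q=1$, $K$ is regular and $\mu\ge c^*h^2$;

(B) $q\ge2$, $K$ is arbitrary and $\mu\ge c^*h^2$;

(C) the plant is the integrator chain, and either $K$ is a polytope, or $\partial K$ is $C^2$ and $\mu\ge c^*h^{2q}$.

*Proof.* Use $l_k=0$ in case (B) and for polytopes, and use (6) otherwise. Suppose first that
$$|\psi|\le\min(h,\gamma)\quad\text{on }[t_0,t_k). \tag{10}$$
Then $\varphi_j\in(1+\mu/4)K$ for $j<k$. The remaining hypotheses of Lemma 3.1 hold for these steps with $\delta$ a constant multiple of $h^q$. For the forecasts $g_j$, this uses that either $q=1$ or $\psi=0$.

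Hence $D_j=O(h^q)$ for $j\le k$. In case (B) this follows from part (a), since $\mu\ge h^q$. In the other cases it follows from part (b) or (c).

Between updates, $\dot a=v_j-f+\psi=D_j-D_{j+1}+O(h)$. Thus $|a|\le W$ on $[t_0,t_k]$ with $W\asymp h^2$. Take
$$\tau=h\lceil c_1h/\mu\rceil$$
with $c_1$ a large constant. By (4) and Lemma 2.1, Lemma 3.2 applies after enlarging the constant in $W$. It gives
$$|w|\le\gamma,\qquad w=O(h),\qquad s^{(i)}=O(h^2\tau^{r-1-i}). \tag{11}$$
The bounds on $w$ also cover $[t_k,t_{k+1})$, since that value is fixed by time $t_k$. In case (C), $\psi=0$ and the proof is complete.

In cases (A) and (B), it remains to extend (10), which is vacuous for $k=0$, by one step. For large $c^*$ we have $\tau\le1$. Then (3), (4) and (11) give $x(t_k)=O(h^2)$. Let $M$ be the maximum of $|x|$ on $[t_k,t_{k+1}]$. Since $f(t_k)\in U$ and projections are nonexpansive,
$$|v_k-f(t_k)|\le|D_k|+2\delta+|\varphi_k-f(t_k)|=O(h+M).$$
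So $\dot x=O(h+M)$ on this interval, and $M\lesssim h^2+hM$. Therefore $M=O(h^2)$ and $\psi=O(h^2)$, with constants independent of $k$ and $c^*$. For large $c^*$ and small $h$, (10) holds up to $t_{k+1}$. ∎

**Remark 3.1.** For a single integrator with exact samples, the past means $\varphi_j$ are known. One may then take $z_k=D_k+\varphi_{k-1}$ for $q=1$, and $z_k=D_k+2\varphi_{k-1}-\varphi_{k-2}$ for $q=2$. These are the laws of Nguyen et al. (2010, 2016), to which (5) adds the projection and the correction.

### 3.2 Development of the Lower Bounds

All disturbances in this subsection start from rest, so the bounds apply to both classes of initial data.

Fix a smooth nondecreasing function $\chi_0$ that equals $0$ on $(-\infty,0]$ and satisfies $\chi_0(\theta)+\chi_0(1-\theta)=1$. A *move* from $p\in K$ to $p'\in K$ is the disturbance
$$f(t')=p+\chi_0\big((t'-t)/\ell\big)(p'-p),\qquad t\le t'\le t+\ell,$$
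where $t$ and the duration $\ell$ are multiples of $T$. Its mean is $(p+p')/2$. We take $\ell\le1$, except for the integrator chain with $q=1$, where $\ell$ is unrestricted.

By Assumption 1, a move changes $y$ by $O(|p'-p|\ell^r)$ during its course. Hence there is a constant $c_0\in(0,1]$ with the following property. Suppose that
$$|p'-p|\le c_0\ell^q,\qquad\text{and}\qquad \ell=T\ \text{ or }\ |p'-p|\ell^r\le c_0\varepsilon. \tag{12}$$
Then the move satisfies Assumption 2, and the noise can make the samples in $[t,t+\ell)$ equal to the noise-free samples for $f\equiv p$. We call such a move *hidden*. The input during a hidden move does not depend on $p'$.

A *history* is a finite sequence of moves satisfying Assumption 2, pauses included, together with the noise values before its end. Continuations of a history are built in the same way.

**Lemma 3.4.** Suppose that a controller has worst-case ultimate error less than $\bar E$. There is a history after which every continuation satisfies $|s|\le\bar E$ and $\xi=O(\bar E)$. If only the sampled error is less than $\bar E$, the bound on $s$ holds at the sampling instants.

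*Proof.* Suppose that every history has an extension during which $|s|>\bar E$ at some time. Concatenating such extensions gives an allowed disturbance and noise with $\limsup|s|\ge\bar E$, a contradiction. The same argument applies to sampling instants. In the continuous-time case, appending a long pause gives the bound on $\xi$, by (3). ∎

The next proofs start after such a history. By further moves, $f$ can first be brought to any chosen point of $K$.

**Lemma 3.5.** For every $K$ and $\mu$, we have $E_d\gtrsim h^{r+q}$. If $q=1$, and either $\mu\ge h^2$ or the plant is the integrator chain, then
$$E\gtrsim h^{r+1}(1+h/\mu)^{r-1}.$$

*Proof.* The first claim uses the familiar pair of mirrored disturbances, as in Seeber and Andritsch (2025) and Zapf et al. (2026). By (2), moves of duration $h$ from $0$ to $\pm p$ are hidden when $|p|$ is a small multiple of $h^q$. Since $HCe^{At}B=t^{r-1}I_m/(r-1)!+O(t^r)$, the two final values of $s$ differ by $\asymp h^r|p|$. Hence $\bar E\gtrsim h^{r+q}$.

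For the second claim, fix $p^*\in\partial K$ with an outer unit normal $\nu$, and put $\kappa=\langle\nu,p^*\rangle>0$. Let $\alpha=ch$, with $c\le1$ so small that the move of duration $h$ from $(1-\alpha)p^*$ to $p^*$ is hidden. If $\mu>\alpha/4$, the first claim suffices. Otherwise put
$$\tau=\frac{\alpha h}{4\mu}\ge h .$$
Then $\tau\le1$, except possibly for the integrator chain.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-2,1]$ and equals $1$ on $[-1,0]$. Write $\zeta=\langle\nu,u-f\rangle$. Substituting $u-f=s^{(r)}-\psi$ and integrating by parts gives, for every continuation and every late $t_1$,
$$\int\chi\Big(\frac{t-t_1}{\tau}\Big)\zeta(t)\,dt=O(\bar E\tau^{1-r}). \tag{13}$$

Let $\zeta_0$ correspond to the noise-free continuation $f\equiv(1-\alpha)p^*$. Test the same identity against a function that equals $1$ on a long interval and has transitions of unit length. This shows that the long-run averages of $\zeta_0$ are $O(\bar E)$, and that they tend to zero for the chain. Define
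$$J(t_1)=\int_{t_1-2\tau}^{t_1}\chi\Big(\frac{t-t_1}{\tau}\Big)\zeta_0(t)\,dt .$$
The function $\zeta_0$ is bounded and constant on sampling intervals. So $J(kT)$ is a fixed finite convolution of its values, with nonnegative weights of sum at most $2\tau$. Averaging over $k$ yields arbitrarily late sampling instants $t_1$ with $J(t_1)\le c_2\bar E\tau^{1-r}$, for a constant $c_2$.

Now make the hidden move on $[t_1-h,t_1]$ and then stay at $p^*$. The part of the integral (13) before $t_1$ equals $J(t_1)-\alpha\kappa h/2$. After $t_1$, the input constraint gives $\zeta\le\mu\kappa$, so the remaining part is at most $\mu\kappa\tau=\alpha\kappa h/4$. Comparison with (13) gives $\alpha h\lesssim\bar E\tau^{1-r}$. That is, $\bar E\gtrsim h^{2r}\mu^{1-r}$. ∎

On a curved boundary, the disturbance can make many small losses accumulate.

**Lemma 3.6.** For the integrator chain and a curved body $K$, there is $c_*>0$ such that $\mu\le c_*h^{2q}$ implies
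$$E\gtrsim\mu^{1-r}\big(T^r+\varepsilon/\sqrt\mu\big).$$
For $r=1$ the same bound holds for $E_d$.

*Proof.* Choose a segment $n(\theta)=n_0+\theta n_1$, $|\theta|\le\theta_0$, near which $\sigma_K$ is $C^2$ and on which $G(\theta)=\sigma_K(n(\theta))$ satisfies $G''\ge\kappa>0$. The points $p(\theta)=\nabla\sigma_K(n(\theta))$ lie in $K$, are Lipschitz in $\theta$, and satisfy $\langle n(\theta),p(\theta)\rangle=G(\theta)$. Let $\bar G=\max G$. For small $c_*$ there is an integer $j_0$ such that $\Delta=\theta_0/j_0$ satisfies
$$8\mu\bar G/\kappa\le\Delta^2\le32\mu\bar G/\kappa .$$

Let $\ell_0$ be the least positive multiple of $T$ with $\ell_0^r\ge\varepsilon/\sqrt\mu$. By (2), for small $c_*$,
$$\ell_0\ge h,\qquad \ell_0^r\asymp T^r+\varepsilon/\sqrt\mu. \tag{14}$$
Put $\ell=T\max(1,\lfloor c_3\ell_0/T\rfloor)\ge c_3\ell_0/2$, with $0<c_3\le1$. If $\ell>T$, then $\ell^r\le(2c_3)^r\varepsilon/\sqrt\mu$. Choose first $c_3$ and then $c_*$ small. By (12), the moves of duration $\ell$ from $p(\theta)$ to $p(\theta\pm\Delta)$ are then hidden.

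Write $Y=-s^{(r-1)}$, so that $\dot Y=f-u$. After either move,
$$Y_\pm=Y+\tfrac\ell2\big(p(\theta)+p(\theta\pm\Delta)\big)-\ell\bar u,$$
with the same mean input $\bar u\in(1+\mu)K$ for both signs. Therefore
$$
\begin{aligned}
\tfrac12\sum_\pm\langle n(\theta\pm\Delta),Y_\pm\rangle-\langle n(\theta),Y\rangle
&=\ell\Big(\tfrac12G(\theta)+\tfrac14\sum_\pm G(\theta\pm\Delta)-\langle n(\theta),\bar u\rangle\Big)\\
&\ge\ell\big(\kappa\Delta^2/4-\mu\bar G\big)\ \ge\ \kappa\ell\Delta^2/8 .
\end{aligned}
$$
The average increase of $\theta^2$ is $\Delta^2$. So one of the two signs increases
$$\langle n(\theta),Y\rangle-\kappa\ell\theta^2/16$$
by at least $\kappa\ell\Delta^2/16$.

Start at $\theta=0$ and always choose such a sign. Stop when $|\theta|=\theta_0$ or after $j_0^2$ moves, whichever comes first. In either case, $\langle n(\theta),Y\rangle$ has increased by at least $4W$, where $W=\kappa\ell\theta_0^2/64$. For $r=1$ this gives $\bar E\gtrsim\ell$, using only sampling instants.

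For $r\ge2$, first pause at $p(0)$ until a sampling instant with $\langle n_0,Y\rangle\ge-W$. Such an instant exists, because $Y$ is affine between samples during a pause and $s$ is bounded. Run the moves from that instant and then keep $f$ constant.

At the end of the moves, $\langle n(\theta),Y\rangle\ge3W$. Afterwards its derivative is at least $-\mu\bar G$, so it remains at least $W$ for a time $\tau=2W/(\mu\bar G)$. The $(r-1)$-th difference of $\langle n(\theta),s\rangle$ with step $\tau/r$ then gives
$$2^{r-1}|n(\theta)|\bar E\ge W(\tau/r)^{r-1}.$$
Thus $\bar E\gtrsim\ell^r\mu^{1-r}$, and (14) finishes the proof. ∎

### 3.3 The Effort–Accuracy Laws

Assumptions 1 and 2 and the conventions of Section 2 remain in force. The constant $c^*\ge1$ is sufficiently large, and $c_*>0$ is sufficiently small.

**Theorem 3.1.** Let $q=1$, and let $K$ be a polytope or have a $C^2$ boundary. For $c^*h^2\le\mu\le1$,
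$$E\asymp h^{r+1}\Big(1+\frac h\mu\Big)^{r-1}. \tag{15}$$

*Proof.* Lemmas 2.2 and 3.3(A) give the upper bound. Lemma 3.5 gives the lower bound. ∎

**Remark 3.2.** Since $E$ is nonincreasing in $\mu$, the law can be inverted. For $r\ge2$ and $2<\beta\le r+1$, a layer $O(h^\beta)$ is attainable if and only if $\mu\gtrsim h^{(2r-\beta)/(r-1)}$. In particular, the best order $h^{r+1}$ requires a margin of order $h$.

**Theorem 3.2.** Let $q=1$.

(i) If $A$ is Hurwitz, $K$ is regular and $\mu\le c^*h^2$, then $E\asymp h^2$.

(ii) For the integrator chain and a polytope $K$, (15) holds for all $0<\mu\le1$.

(iii) For the integrator chain, a curved body $K$ and $\mu\le c_*h^2$,
$$E\asymp\mu^{1-r}\Big(T^r+\frac{\varepsilon}{\sqrt\mu}\Big). \tag{16}$$

*Proof.* (i) Put $\mu_1=c^*h^2$. At this margin, (15) gives order $h^2$, and monotonicity gives the lower bound.

For the upper bound, run the controller for margin $\mu_1$, with output $u_1$, but apply $u=u_1/(1+\mu_1)\in K$. The response to the known difference $u_1-u=O(h^2)$ can be computed and added to the measurements. The controller then sees the trajectory it was designed for. Since $A$ is Hurwitz, the true trajectory differs from that one by $O(h^2)$.

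(ii) This follows from Lemmas 2.2, 3.3(C) and 3.5.

(iii) The lower bound is Lemma 3.6. For the upper bound, use the step $\ell=\ell_0$ of (14) and the instants $t_k=t_0+k\ell$. For an arbitrary start, take $t_0\ge r\ell$.

Subtracting $s$ from the $r$-fold integral of the input gives a function $\Phi$ with $\Phi^{(r)}=f$, whose samples are known within $\varepsilon$. Let $\nabla$ be the backward difference with step $\ell$, and put
$$F_k=\ell^{-r}\nabla^{r-1}\Phi(t_k),\qquad \varphi_k=F_k-F_{k-1},\qquad D_k=F_{k-1}-F_{-1}-\sum_{0\le j<k}v_j .$$
Here $\varphi_k=\ell^{-r}\nabla^r\Phi(t_k)$ is a weighted mean of $f$, so it lies in $K$. At time $t_k$, the quantity $D_k+\varphi_k$ is known within $2^r\varepsilon/\ell^r\le2^r\sqrt\mu$. Lemma 3.1(a) with $\delta=2^r\sqrt\mu$ gives $D_k=O(1)$.

Since $f$ is bounded, $\ell F_k=\Phi^{(r-1)}(t_k)+O(\ell)$. Hence $\int_{t_0}^t(f-v)=O(\ell)$, and by (4), $a=O(\ell)$. Apply Lemma 3.2 with $W\asymp\ell$ and $\tau=\ell\lceil c_4/\mu\rceil$, where $c_4$ is large. Its hypotheses follow from (4), Lemma 2.1 and $h\le\ell\le\tau$. It gives $|w|\le\gamma$ and $s=O(\ell^r\mu^{1-r})$, as required. ∎

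**Remark 3.3.** Consider the integrator chain with a $C^2$ body and $m\ge2$. The layer has order $h^2$ at $\mu=c^*h^2$, and order $h^{2-r}$ at $\mu=c_*h^2$. A constant factor in the margin thus costs a factor $h^{-r}$ in accuracy. By (ii), no such jump occurs for componentwise input bounds.

**Theorem 3.3.** Let $r=1$, $\varepsilon=0$ and $q\ge2$.

(i) For every $K$ and $c^*T^2\le\mu\le1$, we have $E_d\asymp T^{q+1}$.

(ii) For the integrator $\dot s=u-f$, the same order holds for all $\mu$ if $K$ is a polytope, and for $\mu\ge c^*T^{2q}$ if $\partial K$ is $C^2$.

(iii) For the integrator, a curved body $K$ and $\mu\le c_*T^{2q}$, we have $E_d\asymp T$.

*Proof.* Here $h=T$, and after the reduction of Lemma 2.2, $s(t_k)=-TD_k$. Parts (i) and (ii) follow from Lemma 3.3(B), (C) and Lemma 3.5.

In (iii), Lemma 3.6 gives the lower bound. For the upper bound, apply the mean of $f$ over the preceding interval, which is known and lies in $K$. The sum that gives $s(t_k)-s(t_0)$ then telescopes to $O(T)$. ∎

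## 4 EXAMPLES

### 4.1 Exact Solution for the Euclidean Ball

The transition of Remark 3.3 can be computed exactly in the discrete-time model
$$s[k+1]=s[k]+T(u[k]-f[k]),\qquad|f[k]|\le1,\qquad|f[k]-f[k-1]|\le\delta, \tag{17}$$
with exact samples, $s[0]=0$ and $f[k]=0$ for $k<0$. The interval means of a Lipschitz disturbance in the unit ball satisfy these constraints with $\delta=LT$. The theorem concerns the larger class of all sequences in (17).

**Theorem 4.1.** Let $m\ge2$, $0<\delta<1/2$ and $0\le\rho\le(1-2\delta)^2$. Under the input bound
$$|u[k]|^2\le1+\rho(1+\rho)\delta^2, \tag{18}$$
the least worst-case value of $\limsup|s[k]|$ in (17) is
$$T\sqrt{(1-\rho)^2+\rho\delta^2}.$$
It is attained by
$$u[k]=\pi(f[k-1])-\frac{s[k]}T,\qquad \pi(p)=\begin{cases}p,&|p|^2\le\rho,\\ \rho\,p/|p|^2,&|p|^2>\rho,\end{cases} \tag{19}$$
where $f[k-1]$ is recovered from the last two samples and the last input.

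*Proof.* Write $p_-,p,p_+$ for $f[k-2],f[k-1],f[k]$. Under (19),
$$s[k+1]=T(\pi(p)-p_+),\qquad u[k]=p+\pi(p)-\pi(p_-).$$
The map $\pi$ is 1-Lipschitz, and $1-\rho\ge\delta^2$.

*Input bound.* If $|p|\le1-\delta$, then $|u[k]|\le1$. Otherwise both $|p|^2$ and $|p_-|^2$ exceed $\rho$. With $d=|p-p_-|$, expansion gives
$$|u[k]|^2=|p|^2+\rho-\frac{\rho}{|p_-|^2}\Big(|p|^2-d^2-\frac{\rho d^2}{|p|^2}\Big).$$
This expression is nondecreasing in $d$, so replace $d$ by $\delta$. The bracket is then nonnegative, because $|p|^2-\delta^2\ge1-2\delta\ge\rho$ and $\delta\le|p|$. Replacing $|p_-|$ by $1$ gives the upper bound
$$(1-\rho)|p|^2+\rho+\rho\delta^2+\rho^2\delta^2/|p|^2 .$$
This is nondecreasing in $|p|^2$ for $|p|^2>\rho$, and its value at $|p|=1$ is the right side of (18).

*Accuracy.* If $|p|^2\le\rho$, then $|\pi(p)-p_+|^2\le\delta^2\le(1-\rho)^2+\rho\delta^2$. Otherwise,
$$
\begin{aligned}
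|\pi(p)-p_+|^2&=|p_+|^2\Big(1-\frac{\rho}{|p|^2}\Big)-\rho+\frac{\rho(\rho+|p_+-p|^2)}{|p|^2}\\
&\le1-\rho-\frac{\rho(1-\rho-\delta^2)}{|p|^2}\ \le\ (1-\rho)^2+\rho\delta^2 .
\end{aligned}
$$

*Optimality.* Take any controller satisfying (18). Keep $f$ in a fixed plane, project all vectors onto it, and identify it with $\mathbb C$. Bring $f$ to the unit circle, and define $\theta\in(0,\pi/2)$ by $2(1-\cos\theta)=\delta^2$. The point $P_k=s[k]/T+u[k]$ is fixed before $f[k]$ is chosen, and
$$s[k+1]/T=P_k-f[k],\qquad u[k+1]=P_{k+1}-P_k+f[k].$$
Let $\zeta_k$ be $P_k/f[k-1]$ or its conjugate, whichever has nonnegative imaginary part. Choose $f[k]=e^{\mp i\theta}f[k-1]$ so that $P_k/f[k]$ equals $\zeta_ke^{i\theta}$ or its conjugate. With $(\cdot)_+$ the positive part,
$$|s[k+1]|=T|\zeta_k-e^{-i\theta}|,$$
$$|u[k+1]|^2\ge\big(1+\operatorname{Re}(\zeta_{k+1}-\zeta_ke^{i\theta})\big)^2+\big(\operatorname{Im}(\zeta_ke^{i\theta}-\zeta_{k+1})\big)_+^2 .$$
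We may assume that $s$ is bounded. Let $\alpha+i\beta$, with $\beta\ge0$, be a limit point of the running means of $\zeta_k$. By convexity,
$$1+\rho(1+\rho)\delta^2\ge\big(1+\alpha(1-\cos\theta)+\beta\sin\theta\big)^2+\big(\alpha\sin\theta-\beta(1-\cos\theta)\big)_+^2 .$$
If $\alpha>0$, the right side is convex in $\beta$, with value $1+\alpha(1+\alpha)\delta^2$ and slope $2\sin\theta>0$ at $\beta=0$. Hence in all cases $\alpha\le\rho\le\cos\theta$. Using convexity again,
$$\limsup\frac{|s[k]|^2}{T^2}\ge(\cos\theta-\alpha)^2+(\beta+\sin\theta)^2\ge(\cos\theta-\rho)^2+\sin^2\theta .$$
The last expression equals $(1-\rho)^2+\rho\delta^2$. ∎

As the squared input bound rises from $1$ to $1+2\delta^2$, the layer falls from $T$ to at most $\sqrt{17}\,\delta T$. For $\delta=0.01$, the formulas give the following rounded values.

| $\rho$ | Input bound | Optimal layer |
|---|---|---|
| 0 | 1 | $T$ |
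| 0.5 | 1.000037 | $0.500\,T$ |
| 0.9604 | 1.000094 | $0.041\,T$ |

### 4.2 A Conical Input Set

Regularity cannot be dropped from Theorem 3.1. Take the single integrator with $q=1$, $\varepsilon=0$ and
$$K=\{(p',p_3)\in\mathbb R^2\times\mathbb R:\ |p'|\le p_3+1,\ p_3\le1\}.$$
Then $E\asymp T^3/\mu$ for $T^2\le\mu\le T$, whereas (15) would give $T^2$.

The upper bound follows from Lemma 3.1(a) with $\delta\asymp T$. For $\mu>c_0T/12$, the lower bound is Lemma 3.5. Otherwise put
$$R=\frac{c_0^2T^2}{12\mu},\qquad\theta=\frac{c_0T}R\le1 .$$
After the history of Lemma 3.4, let $f$ make moves of duration $T$ between points $(R\nu_k,R-1)$. The unit vector $\nu_k$ turns by $\pm\theta$, with independent fair signs. These moves are hidden.

Let $Y_k$ and $u_k'$ be the planar parts of $-s(kT)$ and $u[k]$. The conditional mean increment of $\langle\nu_k,Y_k\rangle$ is at least
$$-(1-\cos\theta)\bar E+TR(1+\cos\theta)/2-T\cos\theta\,|u_k'| .$$
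Since $s_3$ is bounded and $|u'|\le u_3+1+\mu$, the long-run mean of $|u_k'|$ is at most $R+\mu$. Since $\langle\nu_k,Y_k\rangle$ is also bounded, taking expectations and averaging over $k$ gives
$$\bar E\ge T\Big(\frac R2-\frac{\mu}{1-\cos\theta}\Big)\ge T\Big(\frac R2-\frac{3\mu}{\theta^2}\Big)=\frac{TR}4\asymp\frac{T^3}\mu .$$

## 5 CONCLUSIONS

The optimal boundary layer was determined, up to constants, as a joint function of the sampling period, the noise and the actuator margin. For minimum-phase plants of uniform relative degree, regular bodies, Lipschitz disturbances and $\mu\ge c^*h^2$, it is given by (15). In this range the order of accuracy does not depend on the margin when $r=1$, and each further integration multiplies the layer by $h+h^2/\mu$. Below this range, the answer for integrator chains depends on whether the input set is polyhedral or curved.

Margins below $c^*h^2$ remain open for plants that are neither stable nor integrator chains, as do regions of attraction for exponentially unstable plants. Outside Theorem 4.1, the constants were not optimized. The general controller uses an exact model and a convex feasibility problem over the past, so a recursive implementation that tolerates model errors is a natural next step.
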